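# The Cost of Cut Elimination in Tableaux for Justification Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of eliminating cut from Ghari's tableaux for the 32 justification logics built from the axioms jT, jD, j4, jB and j5. For every logic and every constant specification, the worst-case cost in nodes is either linear or at least exponential, and it is linear only if cut is a derived rule. For axiomatically appropriate specifications, the linear case consists of the ten logics that contain jD together with jB or with both jT and j5. For each of these ten, it is undecidable which case holds for a specification given by finitely many schemes. For appropriate specifications, exactly one more logic, JD45, has polynomial cut elimination on formulas whose variables all lie in the scope of justifications. We also show that the analytic variant of the tableaux is complete for all specifications in exactly eight of the 32 logics.

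## 1 Introduction

Justification logics replace the modal assertion $\Box A$ by $t{:}A$, where the term $t$ records a reason for $A$ [1, 2]. Tableaux for the Logic of Proofs were given by Fitting [9], Renne [15] and Finger [8]. Ghari [10] extended them to all combinations of the axioms jT, jD, j4, jB and j5, in two versions. His JL-tableaux have no cut rule, but they are not analytic: the rule for application guesses a formula, and the rule for jD guesses a term. His JL$^{\mathcal T}$-tableaux replace these rules by analytic ones and allow a restricted cut.

Earlier work on complexity concerns decision problems (see [5]) and Hilbert proofs of formulas $t{:}A$ [3]. To our knowledge, the cost of cut elimination in these tableaux has not been determined. In propositional logic it is exponential [16]; see also [7]. That lower bound does not automatically transfer to JL-tableaux, because a proof of a propositional formula may take a detour through justifications. Our aim is to find out how much such detours can save.

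We first prove a gap theorem (Section 3.2). Benzmüller, Brown and Kohlhase [4] showed that certain axioms of higher-order logic simulate cut in a bounded number of steps, and therefore make cut elimination linear. We obtain a converse for JL-tableaux: whatever the constant specification, cut can be eliminated with subexponentially many nodes only if it can be simulated in this way.

We then classify the logics (Sections 3.3 and 3.4). Call a logic *symmetric* if it contains jB, or both jT and j5. Call a formula *guarded* if every occurrence of a propositional variable in it lies inside a subformula $t{:}A$. The cost of cut elimination is as follows.

| Logics | All formulas | Guarded formulas |
|---|---|---|
| the ten symmetric logics with jD | linear | linear |
| JD45 | exponential | polynomial |
| the other 21 | exponential | exponential |

The linear and polynomial bounds count symbols and assume an adequate constant specification (Definition 2.2). "Exponential" means that, for every specification, there are formulas with proofs with cut of $O(k)$ nodes and $O(k^3)$ symbols whose cut-free proofs need more than $2^k$ nodes.

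Finally we turn to JL$^{\mathcal T}$-tableaux (Section 3.5). Their completeness is asserted in [10] for all 32 logics. We prove it for eight and give counterexamples for the other 24. Our proofs do not rely on the theorems of [10].

## 2 Justification logics

Terms are formed from variables $x,y,z,\dots$ and constants $c,d,e,\dots$ by $\cdot$ and $+$, and by those of $!$, $\bar?$, $?$ that occur in the axioms of the logic. Formulas are formed from propositional variables and $\bot$ by $\neg$, $\to$ and $t{:}A$. We call formulas $t{:}A$ *atoms*. We write $\mathrm{Sub}(\Gamma)$ for the set of subformulas of members of $\Gamma$, and $\Gamma^\pm$ for $\Gamma\cup\{\neg A: A\in\Gamma\}$.

**Definition 2.1.** A logic JL has modus ponens, all propositional tautologies, the justification axioms

- Sum: $s{:}A\to(s+t){:}A$ and $t{:}A\to(s+t){:}A$,
- jK: $s{:}(A\to B)\to(t{:}A\to(s\cdot t){:}B)$,

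and any selection of the justification axioms

- jT: $t{:}A\to A$,
- jD: $t{:}\bot\to\bot$,
- j4: $t{:}A\to{!t}{:}t{:}A$,
- jB: $\neg A\to\bar?t{:}\neg t{:}A$,
- j5: $\neg t{:}A\to{?t}{:}\neg t{:}A$.

Logics are named and counted by their lists of axioms. Thus JT45 and JDT45 are distinguished, although they have the same theorems.

Fix a finite set Ax of tautology schemes which, with modus ponens, forms a Frege system for $\bot,\neg,\to$ and which includes
$$\neg\bot,\quad A\to A,\quad A\to\neg\neg A,\quad B\to(A\to B),\quad \neg A\to(A\to B),\quad A\to(\neg B\to\neg(A\to B)).$$

**Definition 2.2.** A *constant specification* CS is a set of formulas $c{:}A$, where $c$ is a constant and $A$ is an axiom of JL or a member of CS. The logic JL$_{CS}$ has the members of CS as additional axioms.

CS is *schematic* if it is closed under substitution of formulas for propositional variables.

CS is *adequate* if it contains some $c{:}A$ for every instance $A$ of Ax or of a justification axiom of JL, and some $d{:}c{:}(A\to A)$ for every formula $A$.

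An axiomatically appropriate specification provides a constant for every axiom and for each of its own members, so it is adequate. The largest such specification is called *total*. There are also adequate specifications decidable in polynomial time, so our upper bounds do not depend on recognizing arbitrary tautologies.

**Definition 2.3.** A *valuation* assigns truth values to propositional variables and atoms, and is extended by the truth tables. It is a *model* of JL$_{CS}$ if it satisfies the justification axioms of JL and the members of CS. A set of formulas is *consistent* if it has a model. A valuation $v$ is *factive* if $v(t{:}A)\le v(A)$ for all atoms.

For a set $X$ of atoms, define the factive valuation $v_X$ as follows. All propositional variables are true, the members of $X$ are false, and $v_X(t{:}A)=v_X(A)$ for all other atoms.

**Lemma 2.4.** Consider an instance of Sum, jK, j4, jB or j5 with conclusion $u{:}B$. A factive valuation that satisfies its hypotheses satisfies $B$. Hence $v_X$ satisfies the instance if $u{:}B\notin X$. If all members of $X$ have the form $x{:}A$ with $x$ a variable, then $v_X$ is a model of every JL$_{CS}$.

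*Proof.* The first claim follows by inspection of the five axioms, and it implies the second. Factive valuations satisfy jT and jD. So in the last case all axioms are true, and the members of CS are true by induction on their length. ∎

## 3 Tableaux

### 3.1 JL-tableaux

These are the rules of [10]. A bar separates the *alternatives* of a branching rule. A non-branching rule has one alternative.

| Rule | Premise | Conclusions | Present |
|---|---|---|---|
| $(F\neg)$ | $\neg\neg A$ | $A$ | always |
| $(F{\to})$ | $\neg(A\to B)$ | $A,\ \neg B$ | always |
| $(T{\to})$ | $A\to B$ | $\neg A\mid B$ | always |
| $(F+)$ | $\neg(s+t){:}A$ | $\neg s{:}A,\ \neg t{:}A$ | always |
| $(F\cdot)$ | $\neg(s\cdot t){:}B$ | $\neg s{:}(A\to B)\mid\neg t{:}A$ | always |
| $(T{:})$ | $t{:}A$ | $A$ | with jT |
| $(F{:}_\bot)$ | none | $\neg t{:}\bot$ | with jD |
| $(F!)$ | $\neg{!t}{:}t{:}A$ | $\neg t{:}A$ | with j4 |
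| $(F\bar?)$ | $\neg\bar?t{:}\neg t{:}A$ | $A$ | with jB |
| $(F?)$ | $\neg{?t}{:}\neg t{:}A$ | $t{:}A$ | with j5 |

A branch, or a set of formulas, is *closed* if it contains $\bot$, a complementary pair $A,\neg A$, or the negation of a member of CS. A tableau for a finite, possibly empty, set $\Gamma$ starts with the members of $\Gamma$. A *cut-free proof* of $F$ is a tableau for $\{\neg F\}$ with all branches closed. A *Smullyan proof* uses only the first three rules. A *proof with cut* may also split any branch into $A\mid\neg A$.

The *size* of a tableau is its number of nodes. The *length* of a term, formula or tableau is its number of symbols, with each variable or constant counted as one symbol.

A model that satisfies the premise of a rule satisfies one of its alternatives, and no model satisfies a closed set. So the tableaux are sound. The next proposition is a finite version of the canonical model argument of [10].

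**Proposition 3.1 (Completeness).** Suppose $F$ has a Hilbert proof in JL$_{CS}$, or a proof with cut, containing $s$ distinct subformulas. Then $F$ has a cut-free proof of size $2^{O(s)}$.

*Proof.* Let $\Delta$ be the set of these subformulas. Let $\Theta$ consist of the justification axioms and members of CS all of whose atoms lie in $\Delta$. Every valuation satisfying $\Theta$ satisfies $F$.

Starting from $\neg F$, apply a rule whenever each of its alternatives adds a new member of $\Delta^\pm$ to the branch. This stops after at most $2s$ applications on each branch. Suppose a branch $H$ remains open. Put $v(p)=1$ iff $p\in H$. Put $v(t{:}A)=1$ iff $\neg t{:}A\notin H$ and, if JL contains jT, also $v(A)=1$. By induction on $G\in\Delta$, $G$ is true if $G\in H$ and false if $\neg G\in H$. In particular $F$ is false.

We show that $v$ satisfies $\Theta$, which is a contradiction. Axiom jT holds by definition, and jD holds by $(F{:}_\bot)$. Suppose another axiom in $\Theta$ has a false conclusion $u{:}B$. If $\neg u{:}B\in H$, the corresponding rule makes one of its hypotheses false. Otherwise $v$ is factive and $B$ is false, so a hypothesis is false by Lemma 2.4. Finally, if $c{:}A\in CS\cap\Delta$, then $\neg c{:}A\notin H$ and, inductively, $A$ is true. So $c{:}A$ is true. ∎

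We use two standard facts.

**Frege systems** ([6], [12, Section 4.4]). Propositional tableau proofs with cut, Frege proofs, and tree-like derivations from Ax by modus ponens can be translated into one another with polynomial increase in length.

**Internalization** (cf. [1]). Closed tableaux for $\neg s{:}(A\to B)$ and $\neg t{:}A$ combine by $(F\cdot)$ into one for $\neg(s\cdot t){:}B$. Suppose that $G$ has a tree-like derivation by modus ponens, and that for each leaf $A$ we have a closed tableau for some $\neg u{:}A$. Then we obtain a term $s$ and a closed tableau for $\neg s{:}G$. It has one additional node for each inference, and its length is polynomial in that of the data.

### 3.2 The gap theorem

Our hard formulas are a variant of Statman's [16]. Write $\delta A$ for $\neg A\to A$, and $\delta^m$ for the $m$-fold iterate of $\delta$. For $k,m\ge1$ put
$$D_1=p_1,\qquad D_{i+1}=\neg(D_i\to\neg p_{i+1}),$$
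$$K_1=p_1,\qquad K_i=D_{i-1}\to p_i\ \ (2\le i\le k),\qquad K_{k+1}=\neg D_k,$$
$$E_{k+1}=\neg\delta^mK_{k+1},\qquad E_i=\delta^mK_i\to E_{i+1}\ \ (i\le k),\qquad F_{k,m}=E_1.$$
Thus $D_i$ expresses $p_1\wedge\dots\wedge p_i$. The length of $F_{k,m}$ is $O(k^22^m)$.

**Lemma 3.2.**

1. $F_{k,m}$ has a propositional proof with cut of size $O(km)$, consisting of subformulas of $F_{k,m}$ preceded by at most two negations.
2. Every Smullyan proof of $F_{k,m}$ has at least $2^{m(k+1)}$ branches.

*Proof.* (1) Decompose the root to obtain all $\delta^mK_i$. To pass from $\delta B$ to $B$, cut on $B$ and close the side $\neg B$ by $(T{\to})$. This yields all $K_i$. From $D_i$ and $K_{i+1}$, where $i<k$, obtain $p_{i+1}$ by $(T{\to})$. Then cut on $D_i\to\neg p_{i+1}$. The positive side closes by $(T{\to})$, and the negative side is $D_{i+1}$. Finally $D_k$ contradicts $K_{k+1}$.

(2) Call the following formulas *outer*: $\neg E_i$ for $i\le k$, and $\delta^jK_i$ and $\neg\neg\delta^jK_i$ for $i\le k+1$ and $1\le j\le m$. All other nodes are *inner*. They descend from the conclusions $\neg\neg K_i\mid K_i$ of $(T{\to})$ applied to $\delta K_i$. The first such application on a branch *opens* the index $i$.

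An outer formula takes no part in closing a branch. Indeed, every outer formula has a subformula of the form $\delta B$, and no inner formula has one. Two outer formulas could be complementary only if some $E_i$ with $i\le k$ had the form $\delta B$, but the antecedent of $E_i$ is not a negation.

We follow a path from the root. When $(T{\to})$ is applied to an outer formula, we take a side containing at most half of the remaining branches. As long as some index is unopened, we also maintain a partial assignment that makes all inner formulas on the path true in Kleene's strong three-valued tables. At rules with an inner premise we take a true alternative.

The assignment is initially empty. Let $j$ be the largest unopened index. The invariant is that $p_i$ is unassigned for every unopened $i<j$.

- If some $i<j$ is opened, make $p_i$ true. Then $K_i$ is true.
- If $j$ is opened and $j'$ is the next largest unopened index, make $p_{j'}$ false. Then $D_{j-1}$ is false and $K_j$ is true.

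Extending the assignment preserves truth. So the path cannot close before all $k+1$ indices are opened. Each index requires $m$ applications of $(T{\to})$ to outer formulas, and each of these at least halves the number of branches. ∎

**Definition 3.3.** A *derivation of the cut on $A$ from $\Gamma$* is a cut-free tableau for $\Gamma$ in which every open branch contains $A$ or $\neg A$. The JL$_{CS}$-tableaux *simulate cut* if there is a number $d$ such that every cut has a derivation from $\emptyset$ of size at most $d$.

**Theorem 3.4 (Gap).** For every JL and every CS, exactly one of the following holds.

- **(a)** The tableaux simulate cut, and every proof with cut of size $n$ can be replaced by a cut-free proof of size $O(n)$.
- **(b)** For every $m$, some substitution instance of $F_{1,m}$ has no cut-free proof of size less than $2^m$, although all its instances have proofs with cut of size $O(m)$.

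*Proof.* The two statements exclude each other. Suppose that (b) fails for some $m$. Let $A$ be any formula, and take a cut-free proof of
$$G=\delta^mA\to\neg\delta^m\neg A$$
of size less than $2^m$. Colour the root red, and colour a conclusion red if its premise is red. Colour all other nodes blue. Working downwards, at each branching with a red premise keep only a smallest of the two subtrees.

A surviving branch passes through fewer than $m$ red branchings, since each at least halves the size. Hence every surviving red formula is $\neg G$, $\delta^jB$ or $\neg\neg\delta^jB$, with $B\in\{A,\neg A\}$ and $1\le j\le m$. These formulas do not form a closed set. So each surviving branch is either closed by its blue formulas alone, or contains a blue formula complementary to a red one. Such a blue formula is one of
$$G,\qquad\neg\neg G,\qquad\neg\delta^jB,\qquad\neg\neg\neg\delta^jB.$$

Delete the red nodes. What remains is a tableau for $\emptyset$. Rule $(T{\to})$ takes $G$ to $\neg\delta^mA\mid\neg\delta^m\neg A$, and $(F{\to})$ takes $\neg\delta^jB$ to $\neg\delta^{j-1}B$. Using also $(F\neg)$, we can extend each open branch by $O(m)$ nodes so that all its extensions contain $A$ or $\neg A$. This is a derivation of the cut on $A$ of size $O(m2^m)$, independently of $A$. So the tableaux simulate cut, say with bound $d$.

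A derivation may have many open branches, so replacing nested cuts one at a time could cause repeated copying. We avoid this by the familiar device of merging all cuts into one. Given a proof of size $n$ with cut formulas $A_1,\dots,A_r$, put
$$I_i=A_i\to A_i,\qquad C=I_1\to(\cdots\to(I_r\to\bot)).$$
Derive the cut on $C$ directly below the root. A branch containing $C$ closes in $O(r)$ steps. On a branch containing $\neg C$, obtain all $I_i$ by $(F{\to})$. Then repeat the given proof, replacing the cut on $A_i$ by $(T{\to})$ applied to $I_i$. The total size is $O(dn)$. ∎

For schematic specifications the gap is sharper. We need two lemmas. A *Hintikka set* is a set $H$ that is not closed and that includes an alternative of every rule instance whose premise, if it has one, belongs to $H$.

**Lemma 3.5.** If the cut on $A$ has no derivation from $\emptyset$, then some Hintikka set contains neither $A$ nor $\neg A$.

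*Proof.* Call a finite set *undecided* if the cut on $A$ has no derivation from it. An undecided set is not closed and contains neither $A$ nor $\neg A$. If a rule applies to it, then adding one of the alternatives leaves it undecided, since otherwise the derivations could be combined. Start from $\emptyset$, do this along an enumeration that lists every rule instance infinitely often, and take the union. ∎

**Lemma 3.6 (Pruning).** Let $P$ be either a set of propositional variables or a set of atoms $x{:}p$. Let $H$ be a Hintikka set disjoint from $\mathrm{Sub}(P)^\pm$, and let $\Gamma\subseteq H$ be finite. Suppose $F$ is built from $P$ by $\neg$ and $\to$. Then every closed cut-free tableau for $\Gamma\cup\{\neg F\}$ can be pruned to a Smullyan proof of $F$.

*Proof.* Let $L$ be the set of formulas built from $\mathrm{Sub}(P)$ by $\neg$ and $\to$. By the propositional rules, a shortest member of $H\cap L$ would lie in $\mathrm{Sub}(P)^\pm$. So $H\cap L=\emptyset$.

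Colour $\neg F$ and the conclusions of red premises red, and all other nodes blue. At every blue branching keep an alternative included in $H$. All surviving blue formulas lie in $H$, and all red formulas lie in $L$. Hence every surviving branch is closed by a complementary pair of red formulas.

The only justification rule applicable to a red formula is $(T{:})$, taking $x{:}p$ to $p$. In that case $\neg p$ is never red, so this conclusion is not needed. Delete these conclusions and the blue nodes. ∎

**Theorem 3.7 (Smullyan or Frege).** Let CS be schematic.

In case (a), cut can be eliminated with at most quadratic increase in length. Every propositional tautology then has a cut-free proof of length polynomial in that of its shortest Frege proof.

In case (b), every cut-free proof of a formula built from propositional variables by $\neg$ and $\to$ can be pruned to a Smullyan proof.

*Proof.* Substitution preserves rule instances and closure. Suppose the cut on a variable $p$ has a derivation from $\emptyset$. Substituting $C$ for $p$ gives a derivation of the cut on $C$, of the same size and of length linear in that of $C$. So (a) holds, and the last construction in the proof of Theorem 3.4 has quadratic length.

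Otherwise, Lemma 3.5 gives a Hintikka set $H$ omitting $p$ and $\neg p$. Let $H'$ consist of the formulas that become members of $H$ when every propositional variable is replaced by $p$. Then $H'$ is a Hintikka set containing no variable and no negated variable. Apply Lemma 3.6. ∎

### 3.3 Logics that simulate cut

**Theorem 3.8 (Linear cut elimination).** Let JL be symmetric and contain jD, and let CS be adequate. Then every cut has a derivation from $\emptyset$ with at most nine nodes. Cut can be eliminated with linear increase in both size and length.

*Proof.* Put $I=A\to A$. Choose $d{:}c{:}I\in CS$, write $Z$ for $c{:}I$, and choose $e{:}(\neg Z\to(Z\to\bot))\in CS$. Let $w$ be $\bar?c$ if JL contains jB, and $?c$ otherwise. Consider the following tableau, where ⊗ marks closure.

```
                    1. ¬((e·w)·d):⊥
                     /            \
          2. ¬(e·w):(Z→⊥)       3. ¬d:Z
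            /           \            ⊗
 4. ¬e:(¬Z→(Z→⊥))     5. ¬w:¬Z
          ⊗               |
                       6. A→A
                        /    \
                    7. ¬A    8. A
```

Node 1 is an instance of $(F{:}_\bot)$. Two applications of $(F\cdot)$ produce nodes 2–5. Node 6 follows from node 5 by $(F\bar?)$, or by $(F?)$ and $(T{:})$ through the additional node $c{:}I$. The last step is $(T{\to})$.

There is just one open branch for each side of the cut, so replacing a cut by this tableau copies nothing. Its length is linear in that of $A$. ∎

**Theorem 3.9 (Lower bound).** Every closed cut-free tableau for $\Gamma\cup\{\neg F_{k,m}\}$ has at least $2^{m(k+1)}$ branches in each of the following cases.

1. JL lacks jD, CS is arbitrary, and $\Gamma=\emptyset$.
2. JL is not symmetric, CS is arbitrary, and $\Gamma$ is a finite consistent set in which $p_1,\dots,p_k$ do not occur.
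3. JL is arbitrary, CS is finite and does not mention $p_1,\dots,p_k$, and $\Gamma=\emptyset$.

*Proof.* By Lemmas 3.2 and 3.6, it suffices to find a Hintikka set that includes $\Gamma$ and omits all $p_i$ and $\neg p_i$.

(1) Every rule has a premise, so the empty set will do.

(2) Let $W$ consist of $\mathrm{Sub}(\Gamma)^\pm$, all negated atoms, and, if JL contains j5, all atoms. Rule $(F\bar?)$ is absent, and $(T{:})$ is absent whenever j5 is present. So no rule leads out of $W$. Take the members of $W$ that are true in a fixed model of $\Gamma$.

(3) Put $S=\mathrm{Sub}(CS)\cup\{\bot\}$ and, with $t$ ranging over all terms,
$$W=(S\cup\{t{:}G: G\in S\})^\pm,\qquad N_S=\{\neg t{:}C: C\text{ is an implication not in }S\}.$$
Let $H$ consist of $N_S$ and the members of $W$ true in the model $v_\emptyset$.

The only rule instances leading out of $W$ are those of $(F\cdot)$ with $A\to B\notin S$, and their left alternative lies in $N_S$. Only $(F+)$ and $(F\cdot)$ apply to members of $N_S$. The conclusions of the former and the left alternative of the latter are again in $N_S$.

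Finally, $\neg t{:}C\in N_S$ cannot contribute to closure. If $t{:}C$ were in CS, or a complement of $\neg t{:}C$ were in $W$, then $C$ would be in $S$. So $H$ is a Hintikka set. ∎

For adequate specifications, the tableaux therefore simulate cut exactly for the ten symmetric logics with jD. For the other logics the bound of Proposition 3.1 is optimal up to the constant in the exponent, since the proof of $F_{k,1}$ in Lemma 3.2 has $O(k)$ distinct subformulas.

**Example 3.10.** Take the total specification. The formula $F_{k,1}$ has cut-free proofs of size $O(k)$ in JDT45, and needs size $2^{k+1}$ in JT45. So the rule for a redundant axiom gives an exponential speed-up.

In the proof of Theorem 3.8 we may now take $c=d=e$, so that node 1 is a fixed consistent formula. In every symmetric logic, all cuts have derivations of bounded size from this one formula; it is *cut-strong* in the terminology of [4]. By Theorem 3.9(2), no other logic has a consistent cut-strong formula.

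Without adequacy there is no effective classification. We encode machines in propositional calculi, in the tradition of Linial and Post [13].

**Theorem 3.11 (Undecidability).** Fix a symmetric JL containing jD. Given a finite set of formulas whose substitution instances form a constant specification, it is undecidable which case of Theorem 3.4 holds.

*Proof.* It is undecidable whether a two-counter machine started with empty counters reaches its halting state [14]. Number the states, with initial state $0$ and halting state $h$. Put
$$\langle q,X,Y\rangle=\bot\to(\neg^q\bot\to(X\to Y)),$$
and represent the configuration $(q,a,b)$ by $\langle q,\neg^a\bot,\neg^b\bot\rangle$. Let $S$ consist of all instances of:

- $\langle0,\bot,\bot\rangle$;
- $\langle q,X,Y\rangle\to\langle q',\neg X,Y\rangle$, for each increment of the first counter;
- $\langle q,\neg X,Y\rangle\to\langle q',X,Y\rangle$ and $\langle q,\bot,Y\rangle\to\langle q'',\bot,Y\rangle$, for each conditional decrement of the first counter;
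- the corresponding formulas for the second counter;
- $X\to X$ and $\langle h,X,Y\rangle\to(\neg Z\to(Z\to\bot))$.

All these are tautologies. Put $CS=\{c{:}A,\ c{:}c{:}A: A\in S\}$.

If the machine halts, then $\neg Z\to(Z\to\bot)$ follows from $S$ by a chain of modus ponens whose number of steps does not depend on $Z$. Internalization gives a term $e$ and a closed tableau of bounded size for $\neg e{:}(\neg Z\to(Z\to\bot))$. Attach it at node 4 in the proof of Theorem 3.8. So the tableaux simulate cut.

If the machine does not halt, let $B$ consist of $S$, the reachable configurations, and all atoms and negated atoms. Then $\bot\notin B$. We check that $B$ is closed under modus ponens. A configuration cannot serve as major premise, because its antecedent is $\bot$. The formulas $X\to X$ yield nothing new. In every other case the minor premise has the form $\langle q,X,Y\rangle$. The only members of $B$ with antecedent $\bot$ are $\bot\to\bot$ and the reachable configurations. So the minor premise is reachable, $q\ne h$, and the conclusion is reachable too.

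It follows that $H=\{\neg t{:}A: A\notin B\}$ is a Hintikka set. Closure of $B$ under modus ponens handles $(F\cdot)$, and the rules $(F+)$ and $(F{:}_\bot)$ are immediate. No other rule has a premise in $H$, and no negated member of CS lies in $H$. Lemmas 3.2 and 3.6 now give case (b). ∎

### 3.4 Guarded formulas

An occurrence of a propositional variable is *exposed* if it lies in no atom. Thus a formula is guarded iff it has no exposed occurrences. The tableaux for JD45 do not simulate cut. Nevertheless, they can move an entire propositional argument inside a justification.

For a set $\sigma$ of variables, obtain $G^\sigma$ from $G$ by replacing each exposed $p$ with $\neg\bot$ if $p\in\sigma$, and with $\bot$ otherwise. An *exit* is a formula $p$ with $p\notin\sigma$, or $\neg p$ with $p\in\sigma$. The next lemma is an internalized form of the induction in Kalmár's completeness proof.

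**Lemma 3.12.** Let JL be JD45 and let CS be adequate. For every $\sigma$ and every $G$ of length $\ell$, there are terms $a_G,b_G$ of length $O(\ell)$ and cut-free tableaux of length $O(\ell^2)$ for
$$\{G,\ \neg a_G{:}G^\sigma\}\qquad\text{and}\qquad\{\neg G,\ \neg b_G{:}\neg G^\sigma\}.$$
In each tableau every open branch contains an exit, and there are no more open branches than exposed occurrences in $G$.

*Proof.* Write $[A]$ for a constant that justifies the instance $A$ of Ax. We use induction on $G$.

If $G=t{:}A$, take $a_G={!t}$ and $b_G={?t}$. The tableaux close by $(F!)$ and $(F?)$.

If $G$ is a variable or $\bot$, take $a_G=b_G=[\neg\bot]$. When $G^\sigma=\neg\bot$, the first set is closed and the second contains an exit. When $G^\sigma=\bot$, the second set is closed and the first contains $\bot$ or an exit.

If $G=\neg A$, take $a_G=b_A$ and $b_G=[A^\sigma\to\neg\neg A^\sigma]\cdot a_A$. The first set for $G$ is the second set for $A$. The second set for $G$ reduces to the first for $A$ by $(F\neg)$ and $(F\cdot)$.

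If $G=A\to B$, take
$$a_G=[\neg A^\sigma\to G^\sigma]\cdot b_A+[B^\sigma\to G^\sigma]\cdot a_B,\qquad b_G=([A^\sigma\to(\neg B^\sigma\to\neg G^\sigma)]\cdot a_A)\cdot b_B.$$
For the first set, apply $(F+)$ and $(T{\to})$. On the side $\neg A$, apply $(F\cdot)$ to the first summand to reach $\neg b_A{:}\neg A^\sigma$. On the side $B$, apply it to the second summand to reach $\neg a_B{:}B^\sigma$. For the second set, apply $(F{\to})$ and then $(F\cdot)$ twice, reaching $\neg a_A{:}A^\sigma$ on one branch and $\neg b_B{:}\neg B^\sigma$ on another. All remaining branches close by CS.

Each construction uses exactly one term and one tableau for each immediate subformula. The bounds follow. ∎

**Theorem 3.13 (Cut elimination for JD45).** Let CS be adequate for JD45. Suppose $F$ has length $\ell$, has $k$ distinct variables with exposed occurrences, and has a proof with cut of length $N$. Then $F$ has a cut-free proof of length $\ell^kN^{O(1)}$. In particular, cut elimination is polynomial for guarded formulas.

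*Proof.* Let $\alpha_1,\dots,\alpha_r$ be the justification axioms corresponding to the rule applications in the given proof, together with the members of CS used for closure. Since jT and jB are absent, all $\alpha_i$ are guarded.

Once the $\alpha_i$ are on a branch, each justification rule can be imitated by a bounded number of propositional steps. Regarding atoms as variables, we thus obtain a propositional proof with cut of
$$\alpha_1\to(\cdots\to(\alpha_r\to F)).$$
Translate it into a tree-like derivation from Ax of length $N^{O(1)}$. For any $\sigma$, substitution for the exposed variables gives such a derivation of $\alpha_1\to(\cdots\to(\alpha_r\to F^\sigma))$.

Each axiom $\alpha_i$ has a constant in CS. If instead $\alpha_i=c{:}A\in CS$, then $\neg{!c}{:}\alpha_i$ closes by $(F!)$. Internalization therefore gives a term $s_\sigma$ and a closed cut-free tableau for $\neg s_\sigma{:}F^\sigma$ of length $N^{O(1)}$.

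Consider a branch containing $\neg F$ and all members of $\sigma$. Let $e=[\neg F^\sigma\to(F^\sigma\to\bot)]$, and take $b_F$ from Lemma 3.12. Introduce
$$\neg((e\cdot b_F)\cdot s_\sigma){:}\bot$$
by $(F{:}_\bot)$, and apply $(F\cdot)$ twice. One branch closes by CS. A second contains $\neg s_\sigma{:}F^\sigma$ and closes as above. The third contains $\neg b_F{:}\neg F^\sigma$, and we attach the tableau of Lemma 3.12. Branches with an exit $\neg p$ are closed, because $p\in\sigma$. So this stage has length $N^{O(1)}$ and leaves at most $\ell$ open branches, each containing an exposed variable $p$ of $F$ that is not in $\sigma$.

Begin with $\sigma=\emptyset$, and repeat the stage on each open branch with $\sigma\cup\{p\}$. There are at most $1+\ell+\dots+\ell^k$ stages. ∎

The exponent is optimal up to an additive constant. For fixed $k$, the formula $F_{k,m}$ has length $\ell=\Theta(2^m)$ and a proof with cut of length $O(\ell\log\ell)$. By Theorem 3.9(2), its cut-free proofs in JD45 have size $\Omega(\ell^{k+1})$.

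**Theorem 3.14.** Suppose JL is neither JD45 nor a symmetric logic with jD, and let CS be arbitrary. Substitute $x{:}p_i$ for $p_i$ in $F_{k,1}$. Every cut-free proof of the resulting guarded formula has at least $2^{k+1}$ branches.

*Proof.* By Lemmas 3.2 and 3.6, we need a Hintikka set omitting $p_i$, $x{:}p_i$ and their negations. If JL lacks jD, take $\emptyset$. The remaining logics are JD, JD4, JDT, JDT4 and JD5.

In the first four, no rule leads out of the set of negated atoms. Take the negated atoms true in $v_\emptyset$.

For JD5, let $v=v_X$ with $X=\{x{:}p_1,\dots,x{:}p_k\}$, and put
$$H=\{\neg t{:}A: v(A)=0\}\cup\{t{:}A: v(t{:}A)=1\}.$$
Since $v$ is a factive model, it satisfies $H$, so $H$ is not closed. The conditions for $(F+)$ and $(F{:}_\bot)$ are immediate. For $(F\cdot)$, if $B$ is false then $A\to B$ or $A$ is false. For $(F?)$, if $\neg{?t}{:}\neg t{:}A\in H$ then $t{:}A$ is true and so lies in $H$. Finally, $p_i$ is true and $x{:}p_i$ is false, so $H$ contains neither $\neg x{:}p_i$ nor $x{:}p_i$. ∎

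This completes the table in the introduction.

### 3.5 JL$^{\mathcal T}$-tableaux

The JL$_{CS}$-subformula relation of [10] is the least transitive relation $\sqsubseteq$ such that:

- $A\sqsubseteq B$ whenever $A\in\mathrm{Sub}(\{B\}\cup CS)$;
- $t{:}A\sqsubseteq B$ whenever $A\sqsubseteq B$ and $t$ occurs in $B$, possibly as a subterm.

JL$^{\mathcal T}$-tableaux split $(F+)$ into two rules with one conclusion each, and replace $(F{:}_\bot)$ by the rule from $t{:}\bot$ to $\bot$. They replace $(F\cdot)$ by the rule $(T\cdot)$, which infers $(s\cdot t){:}B$ from $s{:}(A\to B)$ and $t{:}A$, provided that all three formulas are $\sqsubseteq$ the root. They also have the rule $(PB)$, which is cut on a formula $\sqsubseteq$ the root.

**Theorem 3.15.** The JL$^{\mathcal T}$-tableaux prove all theorems of JL$_{CS}$ for every CS if and only if JL is one of

J, J4, J5, J45, JT, JT4, JDT, JDT4.

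For the first six, a cut-free JL-proof of size $n$ can be turned into a JL$^{\mathcal T}$-proof of size $O(n)$. For each of the 24 logics not listed, completeness fails for a specification with at most one member.

*Proof.* **The eight logics.** Take a cut-free proof of $F$ in one of the first six logics. Put $R=\mathrm{Sub}(\{\neg F\})$ and $S=R\cup\mathrm{Sub}(CS)$. Call $t{:}A$ *small* if $t$ occurs in $F$ and $A\in S$. Small atoms are $\sqsubseteq$ the root.

At every application of $(F\cdot)$ with $A\to B\notin S$, keep only the left alternative. By induction down the tableau, every surviving formula is of one of these kinds:

- a member of $R^\pm$;
- a negated small atom;
- a small atom, if JL contains j5;
- a member of the set $N_S$ defined in the proof of Theorem 3.9.

Here we use that $(T{:})$ and $(F?)$ are not both present. As in Theorem 3.9, members of $N_S$ take no part in closure, and their surviving descendants lie in $N_S$. Delete them.

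Every remaining application of $(F\cdot)$ involves three small atoms. Replace it by $(PB)$ on $s{:}(A\to B)$, followed on the positive side by $(PB)$ on $t{:}A$. The branch containing both atoms closes by $(T\cdot)$, and the other two branches are the alternatives of $(F\cdot)$. This gives the linear bound, and completeness follows from Proposition 3.1.

JDT and JDT4 have the same axiom instances as JT and JT4, and their calculi have one more rule. So they are complete too.

**Logics with jD and without jT.** Let $CS=\emptyset$. The formula
$$x{:}(p\to\bot)\to\neg y{:}p$$
is a theorem by jK and jD. No application term occurs in a formula $\sqsubseteq$ its negation, so $(T\cdot)$ is never allowed. Let $t{:}A$ be true iff $A$ is not the formula $\bot$. This valuation satisfies the root, and it satisfies an alternative of every other rule whose premise it satisfies. So some branch stays open.

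**Symmetric logics.** Let $w$ be $\bar?z$ if JL contains jB, and $?z$ otherwise. Put
$$Q=((x\cdot y)\cdot y){:}q,\qquad M=\neg z{:}\neg Q,\qquad CS=\{c{:}(M\to\neg\bot)\},$$
$$F=x{:}(p\to(p\to q))\to(y{:}p\to(c\cdot w){:}\neg\bot).$$
The two hypotheses of $F$ give $Q$ by jK. From $Q$ we obtain $w{:}M$, by jB or by jT and j5. Then CS and jK give $(c\cdot w){:}\neg\bot$. So $F$ is a theorem.

Let $U(B)$ be the set of formulas $t_1{:}\cdots{:}t_n{:}G$, with $n\ge0$, such that either $G\in\mathrm{Sub}(CS)$, or $G\in\mathrm{Sub}(\{B\})$ and all $t_i$ occur in $B$. Membership in $U(B)$ satisfies the two clauses defining $\sqsubseteq$, and $B'\in U(B)$ implies $U(B')\subseteq U(B)$. So every formula $\sqsubseteq\neg F$ lies in $U(\neg F)$.

Let $v=v_X$ with $X=\{Q,\ (c\cdot w){:}\neg\bot\}$. Then $v$ satisfies $\neg F$ and CS, and it falsifies $M$ and $w{:}M$. By Lemma 2.4, the only rule instances that could have true premises and no true alternative are those of $(T\cdot)$ with conclusion in $X$.

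An allowed instance with conclusion $(c\cdot w){:}\neg\bot$ must use the implication $M\to\neg\bot$. Its other premise is then $w{:}M$, which is false. An allowed instance with conclusion $Q$ would have the premise $(x\cdot y){:}(p\to q)$. This is not in $U(\neg F)$, since $p\to q\notin\mathrm{Sub}(CS)$ and $x\cdot y$ does not occur in $F$. Hence every tableau for $\neg F$ has a branch true under $v$, and this branch is open. ∎

Both counterexamples remain unprovable when unrestricted cut is added, because they use two-valued valuations. The step that fails in [10] is the simulation of modus ponens: two tableaux are placed under a new root, for which their applications of $(T\cdot)$ need not be allowed. The first counterexample also applies to the calculi of [11] with jD and without jT, where application terms must likewise occur in the root.

## 4 Conclusion

In JL-tableaux, cut is either derivable in a bounded number of steps or exponentially expensive to eliminate in the worst case. For adequate specifications, it is derivable exactly when the logic is symmetric and contains jD. Cut-free proofs in these ten systems are, up to a polynomial, as short as Frege proofs. Under the same assumption, JD45 is the only other logic with polynomial cut elimination on guarded formulas. For the other 21 logics the exponential lower bound holds already on guarded formulas, and no constant specification removes it.
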